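# A short proof of the gain threshold for consensus over weighted ring digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a ring digraph with $m\ge2$ macro-vertices of size two, each containing one arc of real weight $k$, with unit weights on all other arcs. Dennisselvan, Kumar and Mukherjee showed that every non-zero Laplacian eigenvalue has positive real part exactly when $k>-2+\sqrt2\cos(\pi/m)$. This note gives a short, self-contained proof. One substitution solves the eigenvector equations, and one algebraic identity then gives both implications. No block diagonalization, root locus or stability test is used. For admissible $k$ and positive coupling strengths, the same identity yields the known consensus condition for double integrators, from which their final velocity follows.

**Keywords:** Consensus, ring digraphs, Laplacian spectrum, negative weights.

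## I. INTRODUCTION

Leaderless formation control often relies on cyclic communication patterns. The basic example is cyclic pursuit, in which each vehicle follows one neighbor around a directed cycle [1], [2]. Ring digraphs extend this pattern by replacing each vertex of the cycle with a small group of agents, called a macro-vertex.

The spectra of unweighted ring digraphs were studied by Agaev and Chebotarev [3] and by Parsegov et al. [4]. For $m$ macro-vertices of size two, Parsegov and Chebotarev [5] used the results of [3] to obtain the characteristic polynomial $(\lambda^2-3\lambda+1)^m-1$. They derived a consensus condition for damped agents by comparing the eigenvalue locus with a parabola.

Dennisselvan, Kumar and Mukherjee [6] placed a real gain $k$ in each macro-vertex and applied the resulting network to quadrotor formations. Since $k$ may be negative, the usual facts about Laplacians with nonnegative weights do not settle stability. Their main theorem [6, Theorem 3] gives the exact range of admissible gains. Its proof block diagonalizes the Laplacian with Fourier matrices, treats $k>0$ by complex root loci, and treats $k<0$ by complementary root loci and the complex Hurwitz test. They also cite an earlier single-integrator study of signed ring digraphs, which we have not consulted.

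We prove the same theorem, for all $m\ge2$ and all real $k$, by a direct calculation. The eigenvalues occur in pairs $\lambda,\ k+2-\lambda$. An identity for the product of their real parts displays the threshold, so sufficiency and necessity are read from a single equation. The argument needs no cases for the sign of $k$ or the parity of $m$, and it invokes no external result.

Only the proof is offered as new. The quadratic equation for the eigenvalues appears in [6], and for $k=1$ in [5]. The identity in Lemma 1 is classical in nature. Its left side is the second Hurwitz determinant of a complex quadratic [7], and its right side factors that determinant in terms of the roots, in the manner of Orlando's formula [8, Ch. XV]. Theorem 2 recovers the criterion of Yu, Chen and Cao [9] for this network, together with the final velocity found in [6, Theorem 4].

*Notation:* We write $\iota=\sqrt{-1}$ and $N=2m$. The all-ones vector in $\mathbb R^N$ is $\mathbf 1$.

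## II. PRELIMINARIES

The ring digraph has vertices $1,\dots,N$, and vertex $0$ means vertex $N$. For $j=1,\dots,m$, vertex $2j$ follows $2j-1$ with weight $1$. Vertex $2j-1$ follows $2j-2$ with weight $1$ and follows $2j$ with weight $k$. The Laplacian $\mathcal L$, which is the matrix studied in [6], therefore acts by

$$
\begin{aligned}
(\mathcal Lz)_{2j-1}&=(1+k)z_{2j-1}-kz_{2j}-z_{2j-2},\\
(\mathcal Lz)_{2j}&=z_{2j}-z_{2j-1}.
\end{aligned}\tag{1}
$$

We use one identity.

**Lemma 1.** *Let $c,x,y$ be real, $\lambda=x+\iota y$, and $q=\lambda(c-\lambda)$. Then*

$$
c^2\operatorname{Re}q-(\operatorname{Im}q)^2=x(c-x)(c^2+4y^2).\tag{2}
$$

*Proof.* Substitute $\operatorname{Re}q=x(c-x)+y^2$ and $\operatorname{Im}q=y(c-2x)$, and use $c^2-(c-2x)^2=4x(c-x)$. ∎

## III. PROBLEM FORMULATION

As in [6], each coordinate of the vehicles' motion is modeled by double integrators with relative position and velocity feedback:

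$$
\dot p=v,\qquad \dot v=-\alpha\mathcal Lp-\beta\mathcal Lv,\tag{3}
$$

where $p,v\in\mathbb R^N$ and $\alpha,\beta>0$. The system *reaches consensus* if $p_i-p_j\to0$ and $v_i-v_j\to0$ for all $i,j$ and every initial state.

**Problem.** For $m\ge2$, find all real $k$ for which the non-zero eigenvalues of $\mathcal L$ lie in the open right half-plane. For these gains, determine when (3) reaches consensus, and at what velocity.

## IV. MAIN RESULTS

Throughout this section, $c:=k+2$.

### A. The gain threshold

**Theorem 1** ([6, Theorem 3]). *Let $m\ge2$ and $k\in\mathbb R$. Every non-zero eigenvalue of $\mathcal L$ has positive real part if and only if*

$$
k>-2+\sqrt2\cos(\pi/m).\tag{4}
$$

*Proof.* The even rows of $\mathcal Lz=\lambda z$ say that $z_{2j-1}=(1-\lambda)z_{2j}$. Substituting this into the odd rows gives

$$
z_{2j-2}=\bigl[(1+k-\lambda)(1-\lambda)-k\bigr]z_{2j}=\bigl[1-\lambda(c-\lambda)\bigr]z_{2j}.
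$$

Thus $z_N$ determines $z$, and a non-zero solution with $z_0=z_N$ exists exactly when $[1-\lambda(c-\lambda)]^m=1$. The eigenvalues are therefore precisely the solutions of

$$
\lambda(c-\lambda)=1-e^{\iota\theta},\qquad \theta=2\pi\ell/m,\quad \ell=0,\dots,m-1.\tag{5}
$$

Write $\lambda=x+\iota y$ and apply (2) with $q=1-e^{\iota\theta}$. Since $\sin^2\theta=2(1-\cos\theta)\cos^2(\theta/2)$, we obtain

$$
(1-\cos\theta)\bigl(c^2-2\cos^2(\theta/2)\bigr)=x(c-x)(c^2+4y^2).\tag{6}
$$

*Sufficiency.* Suppose $c>\sqrt2\cos(\pi/m)$, so that $c>0$. For $\ell=0$, the solutions of (5) are $0$ and $c$. For $\ell\ne0$, we have $|\cos(\theta/2)|\le\cos(\pi/m)$, so the left side of (6) is positive. Hence $x(c-x)>0$, that is, $0<x<c$.

*Necessity.* Take a solution $\lambda$ of (5) with $\ell=1$. Then $c-\lambda$ is also a solution, and neither is zero because $e^{\iota\theta}\neq1$. By hypothesis, $x>0$ and $c-x>0$. Hence $c>0$ and the right side of (6) is positive, which forces $c>\sqrt2\cos(\pi/m)$. ∎

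**Remark 1.** The assumption $m\ge2$ is implicit in [6] and cannot be dropped. For $m=1$ the eigenvalues are $0$ and $k+2$, so $k=-3$ satisfies (4) but gives a negative eigenvalue.

**Example 1.** For $m=4$, condition (4) reads $k>-1$. At $k=-1$ we have $c=1$, and $\lambda=\pm\iota$ gives $\lambda(c-\lambda)=1\pm\iota$. By (5), both $\iota$ and $-\iota$ are eigenvalues, so the spectrum meets the imaginary axis away from the origin at the threshold.

### B. Consensus of double integrators

The proof of Theorem 1 is complete. We now show that Lemma 1 also gives its consequence for system (3).

**Theorem 2** ([9], [6, Theorem 4]). *Let $m\ge2$, let $k$ satisfy (4), and let $\alpha,\beta>0$. System (3) reaches consensus if and only if*

$$
\frac{\beta^2}{\alpha}>\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}\tag{7}
$$

*for every non-zero eigenvalue $\lambda$ of $\mathcal L$. In that case, every velocity converges to*

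$$
v_f=\frac{1}{m(k+2)}\sum_{j=1}^m\bigl(v_{2j-1}(0)+(1+k)v_{2j}(0)\bigr).
$$

*Proof.* Let $w=(1,1+k,\dots,1,1+k)^T$. From (1), $w^T\mathcal L=0$, and $w^T\mathbf 1=mc>0$. Thus $H=\{z\in\mathbb R^N:w^Tz=0\}$ is an $\mathcal L$-invariant complement of $\mathbb R\mathbf 1$. The substitution in the proof of Theorem 1, with $\lambda=0$, shows that $\ker\mathcal L=\mathbb R\mathbf 1$. The eigenvalues of $\mathcal L|_H$ are therefore exactly the non-zero eigenvalues of $\mathcal L$.

Write $p=\eta\mathbf 1+\xi$ with $\xi\in H$. Then (3) separates into

$$
\ddot\eta=0,\qquad \ddot\xi+\beta\mathcal L\dot\xi+\alpha\mathcal L\xi=0.
$$

The first equation gives $\dot\eta\equiv w^Tv(0)/(mc)=v_f$. Consensus means that $(\xi,\dot\xi)\to0$ for every initial state, and in that case $v\to v_f\mathbf 1$.

Triangularizing $\mathcal L|_H$ over $\mathbb C$ shows that consensus holds exactly when both roots of

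$$
s^2+\beta\lambda s+\alpha\lambda=0
$$

have negative real part, for each non-zero eigenvalue $\lambda$. These roots are non-zero. The substitution $r=-\alpha/s$ reverses the sign of the real part and turns the equation into

$$
r(\beta-r)=\alpha/\lambda.
$$

Its roots are $r$ and $\beta-r$. Since $\beta>0$, both have positive real part exactly when $(\operatorname{Re}r)(\beta-\operatorname{Re}r)>0$. By Lemma 1, this is equivalent to

$$
\beta^2\operatorname{Re}(\alpha/\lambda)>\bigl(\operatorname{Im}(\alpha/\lambda)\bigr)^2.
$$

Theorem 1 gives $\operatorname{Re}\lambda>0$, so this inequality rearranges to (7). ∎

**Remark 2.** Condition (7) must be checked at the gain actually used. For $m=4$ and $c\to\infty$, equation (5) has a solution $\lambda=(1+\iota)/c+O(c^{-3})$, for which the right side of (7) is asymptotic to $c/2$. Hence no fixed pair $\alpha,\beta$ works for all $k>-1$, contrary to an observation in [6, Example 1]. This does not affect Theorems 3 and 4 of that paper.

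## V. CONCLUSION

For rings of $m\ge2$ macro-vertices of size two, the exact gain threshold follows from one substitution in the eigenvector equations and the identity (2). The same identity gives the condition on the coupling strengths for double integrators. The argument relies on the eigenvalues occurring in pairs with a real sum, so larger macro-vertices would require a further idea.
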